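# When Does a Conditional Markov Model Validate a Substitute? A Counterexample and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The central validity theorem for the Causal Dynamic Variational Autoencoder concerns a latent variable that makes a response series Markov. It asserts that this variable, together with the observed history, determines every static adjustment variable acting on the whole series. **This theorem cannot be proved at full strength, because it is false as stated.** A random walk with a hidden binary drift refutes it for every Markov order and every panel length. We recover its conclusion from one covariance identity under two additional hypotheses, neither of which can be dropped. For positive response densities with identifiable mixtures, we also determine exactly when the conclusion holds. In a Gaussian autoregression with a random intercept, the only obstruction is a unit root.

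## 1 Introduction

Patients with the same medical record may react differently to a drug because of traits that were never recorded. *Longitudinal data* offer a way to learn about such traits, since a fixed trait acts on many successive responses. The difficulty is to know whether a learned *substitute* $Z$ has captured the unobserved *adjustment variable* $U$.

**Assumptions over Substitutes and Existing Approaches.** El Bouchattaoui et al. (2025) propose the following criterion: given $Z$, the covariates and the treatments, the responses should form a Markov chain of finite order. Their Theorem 6 concludes that $U$ is then a function of $Z$ and the observed history. Their argument combines an ignorability theorem, three applications of a randomization lemma, and a contradiction.

**Our Focus.** We study this theorem, on which their introduction bases the causal validity of the method. Their variational results, generalization bound and experiments are outside our scope.

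**Our Approach.** We draw $U$ twice, independently given $Z$, the covariates, the treatments and a middle block of responses. If the draws could differ, their common effect on early and late responses would create a covariance that the Markov property forbids. This argument needs the early responses to say something about $U$ that the middle block does not. The original statement overlooks this requirement.

**Contributions.** (1) We disprove the validity theorem (§4.1). (2) We prove a corrected version without randomization lemmas, ignorability or compactness (§4.2). (3) We give a necessary and sufficient condition for validity when mixtures are identifiable (§4.3).

## 2 Related Work

**Substitutes in Causal Inference.** Wang & Blei (2019) infer substitute confounders from conditional independence among causes. Hatt & Feuerriegel (2021) use a conditional Markov model for treatments, and El Bouchattaoui et al. (2025) transfer it to responses. The closest earlier criticism is by Ogburn et al. (2020), who give counterexamples in the static setting based on pairwise versus joint independence; see Wang & Blei (2020) for a reply. Our counterexample rests instead on sufficiency of the current response.

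**Marginal and Conditional Independence.** Our covariance argument adapts the standard proof of *weak transitivity* for binary variables. See Pearl (1988) for the property and Šimeček (2027, Lemma 3) for that proof. Fallat et al. (2017) establish the corresponding property under total positivity. Expressing a covariance through two independent copies is the classical proof of Chebyshev's association inequality. We apply these ideas to vector-valued statistics of a panel to obtain measurability.

**Mixtures of Markov Processes.** That the position of a random walk is sufficient for its drift is familiar from sequential testing (Wald, 1947). It is also well known that such mixtures can remain Markov, as in Pólya's urn and Doob's $h$-transform. Identifiability of mixtures is studied by Teicher (1961), and its role in conditional independence by Dawid (1980). Sections 4.1 and 4.3 apply these classical ideas to the validity question.

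## 3 Problem Definition

At times $t=1,\dots,T$ we observe covariates $X_t$, a treatment $W_t\in\{0,1\}$ and a real response $Y_t=Y_t(W_t)$, where $Y_t(0),Y_t(1)$ are the potential outcomes. The static variables $U$ and $Z$ take values in Borel subsets of Euclidean spaces. For a fixed order $p\ge1$, write

$$
H_t=(X_{\le t},W_{<t},Y_{<t}),\qquad R_t=(X_{\le t},W_{\le t}),\qquad R=R_T,\qquad S_t=(Y_{t-p:t-1},R_t),
$$

omitting responses with index below $1$. A variable is *measurable* with respect to another if it almost surely equals a Borel function of it.

**Assumption 1 (Conditional Markov Model).** We write $Z\sim\mathrm{CMM}(p)$ if $Z$ is independent of $R$ and, for each $t$, the law of $Y_t$ given $(Z,R,Y_{<t})$ depends only on $(Z,S_t)$.

This is the factorization in Assumption 3 of El Bouchattaoui et al. (2025), written with conditional laws. The notation also applies to the pair $(U,Z)$. Their proof formalizes "$U$ influences the entire series" as

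$$
Y_t(\omega)\not\perp U\mid H_t,Z\qquad\text{for all }t\text{ and }\omega. \tag{1}
$$

> **Validity Claim** (El Bouchattaoui et al., 2025, Theorem 6). If $Z\sim\mathrm{CMM}(p)$ and the responses lie in a Borel subset of a compact interval, then every static adjustment variable $U$ satisfying (1) is measurable with respect to $(Z,H_T)$.

## 4 Validity of Substitutes

Appendix A contains the proofs.

### 4.1 Is the Markov Property Enough?

**Theorem 2 (Failure of the Validity Claim).** *For all $p,T\ge1$ there is a model with finitely many response values, satisfying consistency, sequential ignorability and overlap, in which:*

1. *$U$ is binary, is independent of $(Z,R)$, and satisfies (1);*
2. *both $Z\sim\mathrm{CMM}(p)$ and $(U,Z)\sim\mathrm{CMM}(p)$, with time-invariant transition laws;*
3. *$U$ is not measurable with respect to $(Z,H_T)$.*

The failure does not depend on reading "influences" as (1). In the example, $U$ is a direct cause of every potential outcome and determines the sign of every conditional treatment effect.

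### 4.2 When Is the Substitute Valid?

Choose $1\le s<t\le T$ with $t-s>p$, and set

$$
C=(Z,R,Y_{s+1:t-1}).
$$

Let $A$ be a function of $(Y_{\le s},C)$ and $B$ a function of $(Y_{\ge t},C)$, both square-integrable with values in the same space $\mathbb R^m$. Define

$$
\alpha(U,C)=\mathbb E[A\mid U,C],\qquad \beta(U,C)=\mathbb E[B\mid U,C].
$$

Let $U'$ be a conditionally independent copy of $U$ given $C$.

**Definition 3 (Coherent Influence).** The variable $U$ influences the responses *coherently* if, for some choice of $s,t,A,B$,

$$
\Gamma:=\big\langle \alpha(U,C)-\alpha(U',C),\ \beta(U,C)-\beta(U',C)\big\rangle>0
\quad\text{almost surely on }\{U\ne U'\}.
$$

In words, changing $U$ moves an early statistic and a late statistic in positively aligned directions.

**Theorem 4 (Corrected Validity Theorem).** *Let $Z\sim\mathrm{CMM}(p)$. If $(U,Z)\sim\mathrm{CMM}(p)$ and $U$ influences the responses coherently, then $U$ is measurable with respect to $(Z,H_T)$.*

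> **Intuition behind Theorem 4.** The Markov property given $(U,Z)$ makes $\mathbb E[\Gamma\mid C]$ twice the conditional covariance of $A$ and $B$, summed over coordinates. The Markov property given $Z$ makes this covariance zero. Hence the two draws of $U$ agree.

Coherence follows from familiar conditions on how $U$ acts.

**Corollary 5 (Monotone, Binary and Linear Effects).** *Let $Z\sim\mathrm{CMM}(p)$ and $(U,Z)\sim\mathrm{CMM}(p)$, with square-integrable responses. Then $U$ is measurable with respect to $(Z,H_T)$ if one of the following holds for some $s,t$ as above.*

- **(a)** *$U$ is scalar, and $\mathbb E[Y_s\mid U=u,C=c]$ and $\mathbb E[Y_t\mid U=u,C=c]$ are strictly monotone in $u$ for almost every $c$.*
- **(b)** *$U$ is binary and, for almost every $c$ at which both values are possible, neither $Y_{\le s}$ nor $Y_{\ge t}$ is independent of $U$ given $C=c$.*
- **(c)** *$\mathbb E[Y_{\le s}\mid U,C]=a(C)+M(C)U$ and $\mathbb E[Y_{\ge t}\mid U,C]=b(C)+N(C)U$, where $M(C)$ and $N(C)$ almost surely have full column rank.*

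### 4.3 What Exactly Does the Markov Property Identify?

For a class of response models, validity can be decided from the transition densities.

**Assumption 6 (Identifiable Mixtures).** We have $(U,Z)\sim\mathrm{CMM}(p)$, with strictly positive, jointly measurable transition densities $k_t(\cdot\mid S_t,u,z)$ relative to a $\sigma$-finite measure $\lambda$. For each $t$ and each value of $(S_t,z)$, the map $\nu\mapsto\int k_t(\cdot\mid S_t,u,z)\,\nu(du)$ sends distinct probability measures to distinct laws.

Fix $Z=z$ and $R=r$. For a response history $y=y_{<t}$, let

$$
L_t(u;y)=\prod_{j<t}k_j(y_j\mid y_{j-p:j-1},r_j,u,z).
$$

We call $u$ and $u'$ *twins at $z$* if their likelihood ratio depends on the responses only through the last $p$ of them. Precisely, for each $t\le T$ we require

$$
\frac{L_t(u;y)}{L_t(u';y)}=\frac{L_t(u;\tilde y)}{L_t(u';\tilde y)} \tag{2}
$$

for almost every $(r,y,\tilde y)$, where $y$ and $\tilde y$ share their last $p$ coordinates. Here $r$ carries the law of $R$, and each free response coordinate carries $\lambda$. For $t\le p+1$ we have $y=\tilde y$, so (2) is automatic.

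**Theorem 7 (Exact Condition for Validity).** *Under Assumption 6, $Z\sim\mathrm{CMM}(p)$ if and only if two conditionally independent copies of $U$ given $Z$ are almost surely twins at $Z$. Consequently, for fixed transition densities and a fixed law of $R$:*

1. *If there are no distinct twins at any $z$, then $Z\sim\mathrm{CMM}(p)$ implies that $U$ is measurable with respect to $Z$ alone.*
2. *Otherwise, for some law of $(U,Z)$, we have $Z\sim\mathrm{CMM}(p)$ although $U$ changes every transition law and is not measurable with respect to $(Z,H_T)$.*

**Corollary 8 (Unit-Root Dichotomy).** *Let $T\ge p+2$, $\sigma>0$, and*

$$
Y_t=\sum_{k=1}^p\rho_kY_{t-k}+g_t(R_t,Z)+U+\varepsilon_t,\qquad \varepsilon_t\sim\mathcal N(0,\sigma^2).
$$

*Here $Y_t=0$ for $t<1$, the $g_t$ are Borel, and $(U,Z),R,\varepsilon_1,\dots,\varepsilon_T$ are mutually independent. If $\sum_k\rho_k\ne1$, then $Z\sim\mathrm{CMM}(p)$ exactly when $U$ is measurable with respect to $Z$. If $\sum_k\rho_k=1$, then $Z\sim\mathrm{CMM}(p)$ for every law of $(U,Z)$.*

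## 5 Discussion

**Ablation of the Hypotheses.** Theorem 2 shows that coherence cannot be removed from Theorem 4, or replaced by (1). The other added hypothesis is also needed.

**Proposition 9.** *For every $T\ge p+2$, Theorem 4 becomes false if $(U,Z)\sim\mathrm{CMM}(p)$ is omitted, even with binary responses.*

Compactness of the response domain, by contrast, has no bearing on the question. Applying a Borel bijection $\mathbb R\to(0,1)$ to the responses changes neither the Markov properties nor the information in $H_T$.

**Where the Original Argument Fails.** Its last step writes two variables as functions of the omitted variable and of noise, and infers that they are dependent. Such a representation does not imply dependence, since the functions may ignore their first argument or have effects that cancel. The accompanying graphical sketch infers dependence from the open path $Y_s\leftarrow U\to Y_t$. That inference requires faithfulness, which is not among the hypotheses. In Theorem 2 this path is open, yet $Y_s\perp Y_t\mid C$.

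**Conclusion.** A conditional Markov model alone does not certify a substitute, because the latest responses may summarize all the available evidence about an omitted variable. Theorem 4 has stronger hypotheses than the published statement, as any correct version with the same conclusion must. Under identifiable mixtures, Theorem 7 describes exactly which omitted variables go undetected.

## References

- A. P. Dawid. Conditional independence for statistical operations. *Annals of Statistics* 8(3):598–617, 1980.
- M. El Bouchattaoui, M. Tami, B. Lepetit and P.-H. Cournède. Causal dynamic variational autoencoder for counterfactual regression in longitudinal data. *Transactions on Machine Learning Research*, 2025. arXiv:2310.10559.
- S. Fallat, S. Lauritzen, K. Sadeghi, C. Uhler, N. Wermuth and P. Zwiernik. Total positivity in Markov structures. *Annals of Statistics* 45, 2017. arXiv:1510.01290.
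- T. Hatt and S. Feuerriegel. Sequential deconfounding for causal inference with unobserved confounders. arXiv:2104.09323, 2021.
- E. L. Ogburn, I. Shpitser and E. J. Tchetgen Tchetgen. Counterexamples to "The Blessings of Multiple Causes" by Wang and Blei. arXiv:2001.06555, 2020.
- J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.
- P. Šimeček. Conditional-independence structures of four binary variables. arXiv:2612.43101, 2027.
- H. Teicher. Identifiability of mixtures. *Annals of Mathematical Statistics* 32:244–248, 1961.
- A. Wald. *Sequential Analysis*. Wiley, 1947.
- Y. Wang and D. M. Blei. The blessings of multiple causes. *Journal of the American Statistical Association* 114(528), 2019.
- Y. Wang and D. M. Blei. Towards clarifying the theory of the deconfounder. arXiv:2003.04948, 2020.

## Appendix A: Proofs

### A.1 Failure of the Validity Claim

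**Proof of Theorem 2.** Take the following variables to be mutually independent:

- $U$, uniform on $\{-1,1\}$;
- $Z$, with any law on $\{0,1\}$;
- $W_1,\dots,W_T$, uniform on $\{0,1\}$;
- $V_1,\dots,V_T$, uniform on $[0,1]$.

Let the covariates be constant. With $Y_0=0$ and $d_\omega=1+\omega+Z$, define

$$
Y_t(\omega)=
\begin{cases}
Y_{t-1}+d_\omega U&\text{if }V_t\le 2^{d_\omega}/(1+2^{d_\omega}),\\
Y_{t-1}-d_\omega U&\text{otherwise,}
\end{cases}
\qquad Y_t=Y_t(W_t).
$$

All responses are integers in $[-3T,3T]$. Consistency holds by definition. Ignorability and overlap hold because each $W_t$ is a fresh fair coin.

Given $U=u$ and $(Z,R,Y_{<t})$, the increment $Y_t-Y_{t-1}$ takes each value $\delta\in\{\pm d_{W_t}\}$ with probability

$$
q_u(\delta)=\frac{2^{u\delta}}{1+2^{u\delta}}.
$$

Thus $(U,Z)\sim\mathrm{CMM}(1)$. Since $q_1(\delta)/q_{-1}(\delta)=2^\delta$ and the increments up to time $t$ sum to $Y_t$, Bayes' formula gives

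$$
\mathbb P(U=1\mid Z,R,Y_{\le t})=\frac{2^{Y_t}}{1+2^{Y_t}},\qquad 0\le t\le T. \tag{3}
$$

Given $(Z,R,Y_{<t})$, the next increment therefore follows a mixture of $q_1$ and $q_{-1}$ whose weights depend only on $Y_{t-1}$. Hence $Z\sim\mathrm{CMM}(1)$. Both transition laws are time-invariant, and $\mathrm{CMM}(1)$ implies $\mathrm{CMM}(p)$. This proves item 2.

By (3) and the tower property, $\mathbb P(U=1\mid Z,H_t)$ lies strictly between $0$ and $1$ for every $t$. Taking $t=T$ proves item 3.

Finally, $\mathbb P(Y_t(\omega)>Y_{t-1}\mid U,Z,H_t)$ exceeds $1/2$ when $U=1$ and is below $1/2$ when $U=-1$. Both values of $U$ remain possible given $(Z,H_t)$, so (1) holds. This proves item 1. ∎

For instance, when $Z=0$,

$$
\mathbb E[Y_t(1)-Y_t(0)\mid H_t,U]=\Big(\frac65-\frac13\Big)U=\frac{13}{15}\,U .
$$

The omitted variable thus decides whether treatment raises or lowers the mean response.

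### A.2 The Corrected Validity Theorem

**Proof of Theorem 4.** Given $(Z,R,Y_{<t})$, the responses $Y_{\ge t}$ are generated by transition laws that use the earlier responses only through $Y_{t-p:t-1}$, which is part of $C$. The same holds with $(U,Z)$ in place of $Z$. Thus $A\perp B\mid C$ and $A\perp B\mid U,C$. Writing $\alpha,\beta$ for $\alpha(U,C),\beta(U,C)$, we obtain

$$
\begin{aligned}
\tfrac12\,\mathbb E[\Gamma\mid C]
&=\mathbb E[\langle\alpha,\beta\rangle\mid C]-\big\langle\mathbb E[\alpha\mid C],\mathbb E[\beta\mid C]\big\rangle
&&(U,U'\text{ are i.i.d. given }C)\\
&=\mathbb E[\langle A,B\rangle\mid C]-\big\langle\mathbb E[A\mid C],\mathbb E[B\mid C]\big\rangle
&&(A\perp B\mid U,C)\\
&=0
&&(A\perp B\mid C).
\end{aligned}
$$

Since $\Gamma$ vanishes on $\{U=U'\}$ and is positive elsewhere, $U=U'$ almost surely. Let $\varphi$ be the coordinatewise arctangent, which is bounded and has a continuous inverse on its range. Then

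$$
\mathbb E\big|\varphi(U)-\mathbb E[\varphi(U)\mid C]\big|^2=\tfrac12\,\mathbb E|\varphi(U)-\varphi(U')|^2=0.
$$

So $U$ is measurable with respect to $C$, and hence with respect to $(Z,H_T,W_T)$.

It remains to remove $W_T$. Because $(U,Z)\sim\mathrm{CMM}(p)$, the law of $(U,Z,Y_{<T})$ given $R$ does not involve $W_T$. Therefore $U\perp W_T\mid Z,H_T$, and

$$
\varphi(U)=\mathbb E[\varphi(U)\mid Z,H_T,W_T]=\mathbb E[\varphi(U)\mid Z,H_T].\qquad ∎
$$

**Proof of Corollary 5.** In each case we exhibit $A$ and $B$ satisfying Definition 3.

(a) Take $A=\pm Y_s$ and $B=\pm Y_t$, with signs depending on $C$ so that $\alpha$ and $\beta$ increase in $u$. The signs are measurable, since they can be read off at two fixed values of $u$.

(b) Label the values of $U$ as $0$ and $1$, and enumerate the lower orthants with rational corners. These sets determine probability laws. When both values of $U$ are possible given $C=c$, select the first orthant on which the two conditional laws of $Y_{\le s}$ differ. Let $A$ be the indicator that $Y_{\le s}$ lies in it, signed so that $\alpha(1,c)>\alpha(0,c)$. Construct $B$ from $Y_{\ge t}$ in the same way. For the remaining $c$, we have $U=U'$ almost surely and set $A=B=0$.

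(c) Let $M^+=(M^\top M)^{-1}M^\top$, and define $N^+$ likewise. The variables $A=M^+Y_{\le s}/\|M^+\|$ and $B=N^+Y_{\ge t}/\|N^+\|$ are square-integrable, and

$$
\Gamma=\frac{|U-U'|^2}{\|M^+\|\,\|N^+\|}.\qquad ∎
$$

### A.3 The Exact Condition

**Proof of Theorem 7.** Assumption 6 already gives $Z\perp R$. Fix $t,z,r$, and let $\mu$ be the law of $U$ given $Z=z$. It is also the law of $U$ given $(Z,R)=(z,r)$.

The history $Y_{<t}$ has conditional density $\int L_t(u;y)\,\mu(du)$, which is positive and almost everywhere finite. Its conditional law is therefore equivalent to $\lambda^{\otimes(t-1)}$. Given also $Y_{<t}=y$, the law of $U$ and the density of $Y_t$ are

$$
\mu_y(du)\propto L_t(u;y)\,\mu(du),\qquad
Q_y=\int k_t(\cdot\mid y_{t-p:t-1},r_t,u,z)\,\mu_y(du).
$$

These expressions involve $r$ only through $r_t$. Hence $Z\sim\mathrm{CMM}(p)$ exactly when, for each $t$, the densities $Q_y$ and $Q_{\tilde y}$ define the same law for almost every $(z,r,y,\tilde y)$, where $y,\tilde y$ share their last $p$ coordinates. For sufficiency, average over the earlier coordinates of $\tilde y$ using a probability measure equivalent to $\lambda$.

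For such a pair of histories, the two mixtures use the same transition density. Identifiability gives the first equivalence below, and positivity gives the others:

$$
\begin{aligned}
Q_y=Q_{\tilde y}\ \ \lambda\text{-a.e.}
&\iff\mu_y=\mu_{\tilde y}\\
&\iff u\mapsto L_t(u;y)/L_t(u;\tilde y)\text{ is }\mu\text{-a.e. constant}\\
&\iff (2)\text{ holds for }\mu\otimes\mu\text{-a.e. }(u,u').
\end{aligned}
$$

Fubini's theorem now gives the stated equivalence.

If there are no distinct twins and $Z\sim\mathrm{CMM}(p)$, two conditionally independent copies of $U$ given $Z$ agree almost surely. As in A.2, $U$ is then measurable with respect to $Z$.

If $u\ne u'$ are twins at $z$, take $Z\equiv z$ and $U$ uniform on $\{u,u'\}$. The equivalence gives $Z\sim\mathrm{CMM}(p)$. Identifiability, applied to point masses, shows that $u$ and $u'$ have different transition laws at every step. Positivity leaves both values with positive probability given $(Z,H_T)$. ∎

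**Proof of Corollary 8.** The Gaussian characteristic function has no zeros, so convolution with a Gaussian is injective on probability measures. Thus Assumption 6 holds. Expanding the Gaussian densities gives

$$
\log\frac{L_t(u;y)}{L_t(u';y)}
=\frac{u-u'}{\sigma^2}\sum_{j=1}^{t-1}\Big(y_j-\sum_{k=1}^p\rho_ky_{j-k}\Big)+\text{a term free of }y.
$$

For $1\le i<t-p$, the coefficient of $y_i$ is $(u-u')(1-\sum_k\rho_k)/\sigma^2$. Such an index exists when $t=T$, because $T\ge p+2$. Distinct values are therefore twins exactly when $\sum_k\rho_k=1$. Both assertions follow from Theorem 7. ∎

### A.4 Proof of Proposition 9

Let $Z$ be constant and $R$ independent of $(U,Y_{\le T})$. Let $Y_1,\dots,Y_T$ be independent uniform signs, so that $Z\sim\mathrm{CMM}(p)$. Define $U\in\{-1,1\}$ by

$$
\mathbb P(U=u\mid Y_{\le T})=\frac12+\frac{u}{4T}\sum_{i=1}^TY_i .
$$

The same joint law arises by drawing $U$ first and then each $Y_t$ from its law given $(U,Y_{<t})$. Thus $U$ can be realized as a static adjustment variable.

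Take $s=1$, $t=T$, $A=Y_1$ and $B=Y_T$. For $j\in\{1,T\}$, Bayes' formula gives

$$
\mathbb E[Y_j\mid U=u,C]=\frac{u}{2T+u\sum_{i=2}^{T-1}Y_i},
$$

which has the sign of $u$. The influence of $U$ is therefore coherent. However, $\mathbb P(U=1\mid Z,H_T)\in[1/4,3/4]$, so $U$ is not measurable with respect to $(Z,H_T)$. ∎
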